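# The Least Cost of Extreme Population Selection under Adaptive Multistage Sampling, With a Sharp Bound on the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the least cost of selecting the extreme population among $K$ populations in a stratified multistage survey where every sampling decision, including those inside a cluster, may depend on earlier responses. As the indifference margin tends to zero, the local minimax cost equals that of a Brownian selection problem whose cost rates are given by a duality formula. One algorithm attains it without knowing the populations, and guarantees the probability of correct selection at every margin, for all distributions of bounded responses. We then find how much adaptivity can save over the classical two-stage design, in which a fixed number of units is observed per cluster. For a proportion, with responses conditionally i.i.d. within clusters, the cost can be divided by at most
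$$r=\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots,$$
and this constant is sharp. Moreover, no adaptive two-stage design needs fewer responses than simple random sampling. Both statements fail for responses with three values, where the gain is unbounded. The gain over the classical design is also unbounded for the Gini index.

## 1 Introduction

Suppose that an agency must find which of several regions has the lowest poverty rate, or the lowest income inequality. It samples villages, and then households within villages. Reaching a village is expensive, while one more interview there is cheap. The agency has to decide how many villages to visit and how long to stay in each, and it could base both decisions on the answers already collected. It wants a prescribed probability of correct selection at the least cost.

Shivam, Chattopadhyay and Hazra (2026) brought the indifference-zone formulation of Bechhofer (1954) to such surveys, for smooth functions of moment parameters. Their algorithms choose the number of primary sampling units (PSUs) sequentially. The *take*, that is, the number of secondary sampling units (SSUs) observed in a PSU, is fixed, and strata are sampled proportionally. Their guarantee holds in the limit as the indifference margin vanishes, and they give no lower bound on the cost.

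The best fixed take is classical (Cochran, 1977, Chapter 10; Kish, 1965). Designs that react to the responses were studied by Zacks (1969) and Thompson (1990); see Thompson and Seber (1996). For instance, Salehi and Smith (2005) take more units from a PSU when an initial subsample meets a given condition. Such designs have mainly been compared with conventional ones case by case. To our knowledge, no sharp bound covering all adaptive subsampling rules and all unbiased estimators was known.

The closest lower bounds are those of Lee and Valiant (2021), who estimate the fraction of positively biased coins in a mixture by flipping coins adaptively. Their results are optimal up to constant factors, so they cannot determine a constant such as $r$. Without clustering, Adusumilli (2022) solved a two-population minimax regret problem in the diffusion limit and transferred the solution to nonparametric models. Cho and Kallus (2026) study nonparametric best-arm identification with asymptotic error control. For a bounded mean, Romano and Wolf (2000) showed that finite-sample validity is compatible with asymptotic efficiency.

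### 1.1 Main contributions of this Article

Theorem 1 gives the exact first-order cost of selection, for every $K$ and every error probability below $1/2$. The lower bound covers any number of stages and allows a procedure to return to PSUs visited earlier. The algorithm that attains it never returns to a PSU.

Theorem 2 gives the sharp constant $r$ for proportions. It is non-asymptotic and holds for every cost ratio, every PSU size and every distribution of the proportion across PSUs. The extremal designs are of the Salehi–Smith type. Theorem 3 treats general responses. When the between-PSU variance is small and PSUs are large, adaptivity replaces the root mean square of the within-PSU standard deviations in Cochran's formula by their mean. This can save an arbitrarily large factor.

Several tools are borrowed. Our duality lemma is a version of the theorem of Elfving (1952), with decision trees as design points. Analysing one PSU while the others are frozen is in the spirit of Lee and Valiant (2021). We also use Skorokhod's embedding, the inequality of Wolfowitz (1947), and a two-point argument of the type of Chapman and Robbins (1951).

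Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the theorems and their proofs, Section 5 applies them, and Section 6 concludes. Assumptions and supporting lemmas are in the Appendix.

## 2 Problem Formulation, Adaptive Multistage Sampling Design and the Design Constant

### 2.1 Problem statement

Population $i=1,\dots,K$ has a parameter $\theta_i$, and the extreme population is the one with the smallest value of $g(\theta_i)$. The preference zone $\Omega(\delta^*)$ consists of the configurations in which this value is at least $\delta^*$ below all the others. Fix $\delta\in(0,1/2)$. A procedure is *valid* if, at every configuration in $\Omega(\delta^*)$, it stops almost surely and selects the extreme population with probability at least $1-\delta$.

Our benchmark is the normal-theory version of this problem. Let $B_1,\dots,B_K$ be independent unit-variance Brownian motions. Their drift vector $v$ lies in the set $Z$ of vectors whose smallest coordinate is at least $1$ below the others. A *Brownian procedure* takes finitely many steps and then selects an index. At each step it picks one process and continues to observe it until a stopping time. It may randomize. Let $t_i$ be the total time for which $B_i$ is observed. For cost rates $\Lambda\in(0,\infty)^K$, put
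$$w(\Lambda)=\inf\ \sup_{v\in Z}E_v\sum_{i=1}^K\Lambda_it_i ,$$
where the infimum is over Brownian procedures with error probability at most $\delta$ on $Z$. The function $w$ is finite, nondecreasing and homogeneous of degree one. It is therefore continuous.

### 2.2 Adaptive multistage sampling design

Population $i$ has strata $s=1,\dots,S_i$ with known weights $a_{is}$. A PSU is a vector $\omega=(y_1,\dots,y_M)\in\mathcal X^M$ of SSU responses. PSUs are drawn with replacement, for example with probability proportional to size, and every draw is treated as a new PSU. Thus the draws from stratum $(i,s)$ are i.i.d., with an arbitrary unknown law $Q_{is}$. We write $Q=(Q_{is})$ and
$$\theta_i=\sum_s a_{is}\,E_{Q_{is}}\mathbf m_{is}(\omega),$$
where the moment functions $\mathbf m_{is}$ are known. Assumptions AN1–AN3 of the Appendix hold throughout.

Observing a nonempty set $A$ of SSUs in one PSU costs $c_{is}(A)$ in total. This covers sub-strata and any number of intermediate stages, since $c_{is}(A)$ may include a charge for each intermediate unit that meets $A$.

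At each step, a procedure may draw a new PSU from any stratum and observe one of its SSUs, or observe a further SSU in any PSU drawn earlier. These choices, the stopping rule and the selection may depend on all past responses and on auxiliary randomness.

### 2.3 The design constant

Consider one stratum and drop its indices. A *rule* $d$ examines a single PSU. It observes one SSU, and after each response it either stops or picks another SSU, as a measurable function of the responses so far. Let $A_d$ be the set observed, let $\mathcal F_d$ be the $\sigma$-field generated by $A_d$ and the responses in it, and put $C_d=E_Qc(A_d)$. The *census* is the rule that observes every SSU.

A *strategy* for a bounded function $f(\omega)$ draws a rule at random from a finite list, applies it, and reports a bounded statistic $T$ of the rule and the observed responses. We require design unbiasedness: $E(T\mid\omega)=f(\omega)$ for every $\omega$. Put
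$$\lambda(Q,f)^2=\inf_{\text{strategies}}\ \operatorname{Var}_Q(T)\cdot E_Q(\text{cost}).$$
Lemma 1 gives the dual formula
$$\lambda(Q,f)=\sup\{\operatorname{Cov}_Q(f,h):\gamma(h)\le1\},\qquad \gamma(h)=\sup_d\frac{E_Q[E_Q(h\mid\mathcal F_d)^2]}{C_d},\tag{2.1}$$
where $h$ is bounded with mean zero. Here $\gamma(h)$ is the largest Fisher information per unit cost about a perturbation of $Q$ with score $h$.

The *design constant* of population $i$ is
$$\Lambda_i(Q)=\Big(\sum_s\lambda(Q_{is},f_{is})\Big)^2,\qquad f_{is}=a_{is}\langle\nabla g(\theta_i),\mathbf m_{is}\rangle .\tag{2.2}$$

### 2.4 Illustration

#### 2.4.1 Means, proportions and the Gini index

For a mean or a proportion, take $\mathbf m(\omega)=M^{-1}\sum_jy_j$ and $g(\theta)=\theta$.

For incomes in $[y_-,y_+]$ with $y_->0$, take $\mathbf m(\omega)=M^{-1}\sum_j\mathbf 1(y_j>\cdot)\in L^2[0,y_+]$. Then $\theta$ is the survival function of income, and the Gini index is $g(\theta)=1-\|\theta\|^2/\langle\theta,1\rangle$.

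#### 2.4.2 The two-stage model

To compare with classical designs, we use the usual superpopulation model. There is one stratum, and the cost of $A$ is $c+|A|$ with $c\ge0$. Each PSU has its own response distribution $P$, drawn from an arbitrary law $\Pi$. Given $P$, its $M$ responses are i.i.d.

In the examples above, $f(\omega)=M^{-1}\sum_j\psi(y_j)$. Here $\psi(y)=y$ for a mean, and $\psi(y)=\int_0^y\nabla g(\theta)$ for the Gini index. Let $\mu_P$ and $\sigma_P^2$ be the mean and variance of $\psi$ under $P$, and put
$$\sigma_b^2=\operatorname{Var}_\Pi\mu_P,\qquad\sigma_w^2=E_\Pi\sigma_P^2,\qquad\bar\sigma=E_\Pi\sigma_P .$$
The mean of a simple random subsample of $k$ SSUs has variance $\sigma_b^2+\sigma_w^2/k$. So the best fixed take gives
$$\Lambda^F=\min_{k\in\{1,\dots,M\}}(c+k)\Big(\sigma_b^2+\frac{\sigma_w^2}{k}\Big)\ \ge\ (\sigma_b\sqrt c+\sigma_w)^2.\tag{2.3}$$
The right side is Cochran's formula. Clearly $\Lambda\le\Lambda^F$.

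## 3 Algorithm for selecting the extreme population

Lemma 1 provides a fixed countable list of *templates*, beginning with the census. A template turns any bounded $f$ into a strategy for $f$, and the infimum over templates equals $\lambda(Q,f)^2$ for all $Q$ and $f$. The algorithm has an integer accuracy level $L$.

**Step 1: pilot.** In each stratum, take a census of $\lceil\delta^{*-3/2}\rceil$ PSUs. Compute the empirical parameter $\hat\theta_i$, and put $\hat f_{is}=a_{is}\langle\nabla g(\hat\theta_i),\mathbf m_{is}\rangle$. Apply each of the first $L$ templates to $\hat f_{is}$. Under the empirical law of the pilot, let $\hat C_{is}$ be its expected cost, and let $\hat V_{is}$ be its variance plus $1/L$. Keep the template that minimizes $\hat V_{is}\hat C_{is}$, and put $\hat\Lambda_i=\big(\sum_s(\hat V_{is}\hat C_{is})^{1/2}\big)^2$.

**Step 2: batches.** A batch from population $i$ applies the chosen strategy to
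$$n_{is}=\Big\lceil (L\delta^{*2})^{-1}\big(\hat\Lambda_i\hat V_{is}/\hat C_{is}\big)^{1/2}\Big\rceil$$
new PSUs in each stratum $s$. Add independent $N(0,1/L)$ noise to each report, and let $\bar T_{is}$ be the average of the noisy reports. The output of the batch is
$$Y=\frac1{L\delta^*}\Big(g(\hat\theta_i)-\langle\nabla g(\hat\theta_i),\hat\theta_i\rangle+\sum_s\bar T_{is}\Big).$$

**Step 3: selection.** Round each $\hat\Lambda_i$ up to a multiple of $1/L$, obtaining $\hat\Lambda^+$. By Lemma 3, there is a Brownian procedure for these cost rates with bounded observation times, worst-case error strictly below $\delta$, and worst-case expected cost at most $w(\hat\Lambda^+)+1/L$. Run it, using successive batch outputs as the increments of $B_i$ over intervals of length $1/L$, and interpolating by independent Brownian bridges. A batch is collected only when it is needed.

The level is the largest $L$ with $\delta^*\le\delta_L$. The sequence $\delta_L\downarrow0$ is fixed in the proof of Theorem 1 and does not depend on $Q$. If $\delta^*>\delta_1$, we instead take a census of a fixed number of PSUs and select the smallest $g(\hat\theta_i)$. Chebyshev's inequality gives a number for which this is valid.

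## 4 Theoretical Results

### 4.1 The least cost of selection

Let $\|Q-Q^0\|$ be the largest total variation distance between corresponding strata. For a family of procedures indexed by $\delta^*$, put
$$\overline{\mathcal C}(Q^0)=\lim_{\epsilon\downarrow0}\ \limsup_{\delta^*\to0}\ \sup\big\{\delta^{*2}E_Q(\text{cost}):Q\in\Omega(\delta^*),\ \|Q-Q^0\|\le\epsilon\big\}.$$
Define $\underline{\mathcal C}(Q^0)$ in the same way with $\liminf$.

**Theorem 1.** *Let $Q^0$ be any configuration with $g(\theta_1)=\dots=g(\theta_K)$ and $\Lambda=\Lambda(Q^0)\in(0,\infty)^K$.*

*(i) The algorithm of Section 3 is valid for every $\delta^*>0$.*

*(ii) It satisfies $\overline{\mathcal C}(Q^0)\le w(\Lambda)$.*

*(iii) Every family of valid procedures satisfies $\underline{\mathcal C}(Q^0)\ge w(\Lambda)$.*

*(iv) For $K=2$,*
$$w(\Lambda)=\tfrac12\big(\sqrt{\Lambda_1}+\sqrt{\Lambda_2}\big)^2(1-2\delta)\log\frac{1-\delta}{\delta}.$$

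**Proof of Theorem 1 (i):** Fix $L$ and let $\delta^*\to0$. All estimates below are uniform in $Q$.

Call the pilot *good* if $\|\hat\theta_i-\theta_i\|\le\delta^{*2/3}$ for all $i$, and all the empirical variances and costs in Step 1 are within $\delta^{*1/2}$ of their values under $Q$. The reports are bounded and depend on $f$ in a Lipschitz way, and $\|\hat f_{is}-f_{is}\|_\infty=O(\|\hat\theta_i-\theta_i\|)$. So Chebyshev's inequality shows that the pilot is good with probability $1-o(1)$.

Condition on a good pilot and put $v_i=g(\theta_i)/\delta^*$. By AN3, the linearization error in Step 2 is $O(\delta^{*4/3})$, so $EY=v_i/L+o(1)$. The choice of $n_{is}$ gives $\operatorname{Var}Y=1/L+o(1)$.

Now $Y-EY$ is a sum of $O(\delta^{*-2})$ independent centred terms of size $O(\delta^*)$, plus an independent normal variable $N$ whose variance is bounded away from zero. The functions $x\mapsto P(x+N\in E)$ have third derivatives bounded uniformly over Borel sets $E$. Lindeberg's replacement argument therefore shows that $Y$ is within $o(1)$ of $N(v_i/L,1/L)$ in total variation.

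Since the census is the first template, $\hat\Lambda_i$ is bounded by a constant independent of $L$ and $Q$. Hence only finitely many Brownian procedures occur at level $L$, and the number of batches is bounded. The run in Step 3 is thus within $o(1)$ in total variation of a run on Brownian motions with drift $v$. If $Q\in\Omega(\delta^*)$, then $v\in Z$. So the error probability is at most $\delta$ for all $\delta^*$ below some $\delta_L>0$. ∎

**Proof of Theorem 1 (ii):** Define $\Lambda^L(Q)$ as in (2.2), but using only the first $L$ templates and adding $1/L$ to each variance. On a good pilot, $\hat\Lambda_i^+\le\Lambda_i^L(Q)+2/L$ for small $\delta^*$.

Multiply all costs by $\delta^{*2}$. The pilot costs $o(1)$, and runs with a bad pilot contribute $o(1)$. Given a good pilot, the cost of a batch from population $i$ is within $o(1)$ of $\hat\Lambda_i/L$ in mean absolute value, and at most $Lt_i+1$ such batches are used. After decreasing $\delta_L$, we obtain
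$$\delta^{*2}E_Q(\text{cost})\le w\big(\Lambda^L(Q)+2/L\big)+C/L\qquad(\delta^*\le\delta_L,\ Q\in\Omega(\delta^*)),$$
with $C$ independent of $L$ and $Q$. We may take $\delta_L$ strictly decreasing to zero.

Each $\Lambda^L$ is continuous in total variation, and $\Lambda^L(Q)\downarrow\Lambda(Q)$ by Lemma 1. Since $L\to\infty$ as $\delta^*\to0$, it follows that $\overline{\mathcal C}(Q^0)\le w(\Lambda^{L_0}(Q^0))$ for every $L_0$. Let $L_0\to\infty$. ∎

**Proof of Theorem 1 (iii):** We convert a survey procedure into a Brownian procedure. Fix $U>U'>\underline{\mathcal C}(Q^0)$. Along some sequence $\delta^*\to0$, the expected cost is at most $U'/\delta^{*2}$ at all $Q\in\Omega(\delta^*)$ in a fixed neighbourhood of $Q^0$.

*Step 1: local alternatives.* Fix $\zeta\in(0,1)$ and $b\in(1,\zeta^{-1/2})$. By (2.1) and (2.2), there are bounded centred functions $h_{is}$ such that, under $Q^0$,
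$$\gamma(h_{is})\le\frac1{\zeta\Lambda_i},\qquad\sum_s\operatorname{Cov}(f_{is},h_{is})=b.\tag{4.1}$$
Fix $\epsilon>0$ and $\rho<\infty$. All estimates below are uniform in $v\in Z\cap[-\rho,\rho]^K$. Define $dQ^v_{is}=(1+\delta^*v_ih_{is})\,dQ^0_{is}$. This changes $g(\theta_i)$ by $b\delta^*v_i+O(\delta^{*2})$. So for small $\delta^*$, the configuration $Q^v$ lies in $\Omega(\delta^*)$ and in the neighbourhood above, and its extreme population is $\arg\min_iv_i$.

Stop the procedure, with an arbitrary selection, before it draws more than $U/(\epsilon c_{\min}\delta^{*2})$ PSUs. By Markov's inequality, its error under $Q^v$ is now at most $\delta+\epsilon$. It takes $O(\delta^{*-2})$ steps.

*Step 2: information is bounded by cost.* For a PSU $u$ of stratum $(i,s)$, let $H_u$ be the $Q^0$-conditional mean of $h_{is}(\omega_u)$ given the responses observed so far in $u$. Initially $H_u=0$. At the end of the run put $J_i=\delta^{*2}\sum_{u\in i}H_u^2$, where the sum is over the PSUs of population $i$. The $J_i$ are bounded by a constant $J$.

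Generate all PSUs in advance. Freeze the auxiliary randomness and every PSU other than $u$. Whether $u$ is drawn does not depend on $\omega_u$. If it is drawn, the procedure acts on $\omega_u$ as some rule $d$, however often it leaves and returns, and the final $H_u$ equals $E_{Q^0}(h_{is}\mid\mathcal F_d)$. Apply (4.1), use $dQ^v_{is}/dQ_{is}^0=1+O(\delta^*)$, and sum over $u$. This gives
$$E_{Q^v}\sum_i\zeta\Lambda_iJ_i\le(1+O(\delta^*))\,\delta^{*2}E_{Q^v}(\text{cost})\le U'+o(1).\tag{4.2}$$

Given the record of the run, the PSUs are independent, each conditioned on its observed responses. So the likelihood ratio of the record under $Q^v$ relative to $Q^0$ is
$$\mathcal L=\prod_i\prod_{u\in i}(1+\delta^*v_iH_u)=\exp\Big\{\sum_i\Big(v_i\delta^*\sum_{u\in i}H_u-\tfrac12v_i^2J_i\Big)+O(\delta^*)\Big\}.\tag{4.3}$$
By Jensen's inequality, $E_{Q^0}\mathcal L^2\le(1+O(\delta^{*2}))^{O(\delta^{*-2})}=O(1)$.

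*Step 3: embedding.* We simulate the responses from $B_1,\dots,B_K$. Suppose that the procedure requests a response $y$ in a PSU $u$ of population $i$. Under the $Q^0$-conditional law of $y$, the resulting change $\xi(y)$ in $\delta^*H_u$ has mean zero and size $O(\delta^*)$. By Lemma 2, this law is a mixture of laws on at most two points, each giving $\xi$ mean zero.

Draw a component of the mixture. If it is a point mass, return that point. If it is supported on $\{y,y'\}$, observe $B_i$ until its increment hits $\xi(y)$ or $\xi(y')$, and return the corresponding response.

This defines a Brownian procedure. Write $P_0$ for its law under zero drift. Under $P_0$ the simulated record has exactly its $Q^0$-law. Also, $B_i(t_i)=\delta^*\sum_{u\in i}H_u$.

Under $P_0$, the duration of a step and the change in $\delta^{*2}H_u^2$ have the same conditional mean $E\xi^2$. Both have conditional second moment $O(\delta^{*4})$. Orthogonality of martingale differences gives
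$$E_0(t_i-J_i)^2=O(\delta^{*2}).\tag{4.4}$$

*Step 4: change of measure.* The Brownian likelihood ratio for drift $v$ is $\mathcal L'=\exp\sum_i(v_iB_i(t_i)-v_i^2t_i/2)$. It has mean one, because the procedure stops almost surely under every drift. By (4.3) and (4.4), $\mathcal L'/\mathcal L\to1$ in $P_0$-probability. Since $\mathcal L$ is bounded in $L^2$,
$$E_0|\mathcal L-\mathcal L'|=2E_0\big[\mathcal L\,(1-\mathcal L'/\mathcal L)_+\big]\to0 .$$
Hence, under drift $v$, the simulated record is within $o(1)$ of its $Q^v$-law in total variation, and $t_i-J_i\to0$ in probability.

Stop the Brownian procedure if some $t_i$ reaches $J+1$. This event has probability $o(1)$. For small $\delta^*$, the resulting procedure has error at most $\delta+2\epsilon$. By (4.2), its expected cost at rates $\zeta\Lambda$ is at most $U$. As $\epsilon$ and $\rho$ were arbitrary, Lemma 3 gives $\zeta w(\Lambda)\le U$. Let $\zeta\uparrow1$ and $U\downarrow\underline{\mathcal C}(Q^0)$. ∎

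**Proof of Theorem 1 (iv):** This is the standard calculation for Wald's test with Neyman allocation. Put $\lambda_i=\sqrt{\Lambda_i}$, $S=\lambda_1+\lambda_2$ and $\ell=\log\{(1-\delta)/\delta\}$.

The drifts $v=(0,1)$ and $v'=(2\lambda_1/S,\,1-2\lambda_2/S)$ lie in $Z$ and have different extreme indices. The Kullback–Leibler divergence between the two laws of a run is $2S^{-2}E_v\sum_i\Lambda_it_i$. By data processing it is at least $(1-2\delta)\ell$, which proves the lower bound.

For the upper bound, the process $\lambda_2B_2(t/\lambda_2)-\lambda_1B_1(t/\lambda_1)$ has drift $D=v_2-v_1$ and variance rate $S$. Observing it costs $S$ per unit time. Stop when it reaches $\pm S\ell/2$ and decide by its sign. For $|D|\ge1$ the error is at most $\delta$, and the expected time is
$$\frac{S\ell}{2|D|}\tanh\frac{\ell|D|}2\le\frac{S\ell}{2}(1-2\delta).$$
Observing the two processes in short alternating steps implements this test at an arbitrarily small extra cost. ∎

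### 4.2 The value of adaptivity for proportions

For $n\ge1$ and $\kappa>0$, define
$$R(n,\kappa)=\sup_{x>0}\,(1-e^{-x})\Big(1+\frac{\kappa}{n(e^{x/n}-1)}\Big),\qquad r_n=R(n,1).\tag{4.5}$$
As $n$ increases, $n(e^{x/n}-1)$ decreases to $x$. So $R(n,\kappa)$ is nondecreasing in $n$, and $r_n\uparrow r$. For example, $r_1=1$ and $r_2=9/8$.

**Theorem 2.** *Consider the two-stage model with responses in $\{0,1\}$ and population proportion $\mu\in(0,1)$.*

*(i) Every strategy with expected take $n$ satisfies*
$$\operatorname{Var}T\ \ge\ \frac1{r_n}\Big(\sigma_b^2+\frac{\sigma_w^2}{n}\Big).$$

*(ii) For all $c$, $M$ and $\Pi$, we have $\Lambda\le\Lambda^F\le r\Lambda$.*

*(iii) The constant $r$ in (ii) cannot be reduced.*

*(iv) Every strategy with expected take $n$ satisfies $\operatorname{Var}T\ge\mu(1-\mu)/n$. Further, fix $K$ such populations and any valid selection procedure. Then there is a valid procedure that uses only i.i.d. draws of individuals and, at the same $K$ proportions, has the same joint law of the selection and the numbers of responses.*

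**Proof of Theorem 2 (i):** In a PSU with success probability $p$, the responses in order of observation are i.i.d. Bernoulli$(p)$. So a strategy gives a randomized stopping time $\tau\in\{1,\dots,M\}$ and a statistic $T$ with $E_pT=p$ for all $p\in[0,1]$. Thus $\operatorname{Var}T=\sigma_b^2+W$, where $W=E_\Pi\operatorname{Var}_pT$.

Let $\kappa>0$ and $R=R(n,\kappa)$. Letting $x\to0$ and $x\to\infty$ in (4.5) shows that $R\ge\max(\kappa,1)$. We prove
$$W+\Big(1-\frac1R\Big)\sigma_b^2\ \ge\ \frac{\kappa\,\sigma_w^2}{Rn}.\tag{4.6}$$
Part (i) is the case $\kappa=1$.

*Step 1: reduction to two kinds of PSU.* Apply Lemma 2 to the function $p\mapsto E_p\tau$. It writes $\Pi$ as a mixture of laws on at most two points, each with the same expected take $n$. The quantities $W$ and $\sigma_w^2$ are linear in $\Pi$, and $\sigma_b^2$ is concave. So it suffices to prove (4.6) for each component. For a point mass it follows from Lemma 4.

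Let $\Pi$ put mass $1-\beta$ on $p_0$ and $\beta$ on $p_1$, and write $n_z=E_{p_z}\tau$. Label the points so that $n_0\le n\le n_1$. By exchanging successes and failures if necessary, assume also that $p_0<p_1$. Put
$$\Delta=p_1-p_0,\qquad q=\frac{\Delta}{1-p_0},\qquad\alpha_0=(1-\beta q)\,p_0(1-p_0),\qquad\alpha_1=q(1-q)(1-p_0)^2 .$$
Since $p_1(1-p_1)=(1-q)p_0(1-p_0)+\alpha_1$, we have
$$\sigma_w^2=\alpha_0+\beta\alpha_1,\qquad\sigma_b^2=\beta(1-\beta)\Delta^2.\tag{4.7}$$

*Step 2: removing the noise common to both kinds.* In a PSU of kind $z\in\{0,1\}$, realize the $j$th response as $\max(F_j,G_j)$. Here $F_j\sim$ Bernoulli$(p_0)$ and $G_j\sim$ Bernoulli$(zq)$ are independent. Put
$$S=\sum_{j\le\tau}(1-G_j)(F_j-p_0),\qquad T'=T-S/n,\qquad V_z=\operatorname{Var}_zT' .$$
Lemma 4, applied to the pairs $(F_j,G_j)$, gives $E_zT'=p_z$ and
$$\operatorname{Cov}_z(T,S)=(1-zq)\,p_0(1-p_0),\qquad\operatorname{Var}_zS=n_z(1-zq)\,p_0(1-p_0).$$
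Averaged over $z$, the covariance is $\alpha_0$. The averaged variance is $(n-\beta qn_1)p_0(1-p_0)$, which is at most $n\alpha_0$ because $n_1\ge n$. Hence
$$W\ \ge\ \frac{\alpha_0}{n}+(1-\beta)V_0+\beta V_1.\tag{4.8}$$
If $q=1$, then $\alpha_1=0$ and (4.6) follows. So assume $q<1$.

*Step 3: an inequality in terms of $n_1$.* Let $S'=\sum_{j\le\tau}(G_j-q)$. Under kind $1$, Lemma 4 gives $\operatorname{Cov}(S,S')=0$, $\operatorname{Cov}(T,S')=q(1-q)(1-p_0)$ and $\operatorname{Var}S'=n_1q(1-q)$. By Cauchy–Schwarz,
$$V_1\ \ge\ \frac{\alpha_1}{n_1}\ \ge\ \frac{\kappa\alpha_1}{Rn_1}.\tag{4.9}$$

*Step 4: an inequality in terms of $n_0$.* Put $\ell=-\log(1-q)$ and $x=\ell n_0$. The event $G_1=\dots=G_\tau=0$ is certain under kind $0$. On this event, the likelihood ratio of kind $1$ to kind $0$ is $e^{-\ell\tau}$. So for any real $t$,
$$
\begin{aligned}
V_0+V_1+2t^2&\ge E_0\big[(T'-p_0+t)^2+e^{-\ell\tau}(T'-p_1-t)^2\big]\\
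&\ge(\Delta+2t)^2\,E_0\frac1{1+e^{\ell\tau}}\ \ge\ \frac{(\Delta+2t)^2}{1+e^{x}} .
\end{aligned}
$$
The second inequality minimizes pointwise over $T'$. The third is Jensen's inequality, since $1/(1+e^y)$ is convex for $y\ge0$.

Taking $t=\Delta/(e^x-1)$ gives $V_0+V_1\ge\Delta^2/(e^x-1)$. Now use $R(n_0,\kappa)\le R$ and $\alpha_1=\Delta^2/(e^\ell-1)$ to obtain
$$V_0+V_1+\Delta^2\ \ge\ \frac{\Delta^2}{1-e^{-x}}\ \ge\ \frac{\Delta^2}{R}+\frac{\kappa\alpha_1}{Rn_0}.\tag{4.10}$$

*Step 5: combination.* By (4.9), (4.10) and the convexity of $y\mapsto1/y$,
$$
\begin{aligned}
(1-\beta)V_0+\beta V_1&\ge\beta(1-\beta)(V_0+V_1)+\beta^2V_1\\
&\ge\frac{\kappa\beta\alpha_1}{R}\Big(\frac{1-\beta}{n_0}+\frac{\beta}{n_1}\Big)-\Big(1-\frac1R\Big)\sigma_b^2\\
&\ge\frac{\kappa\beta\alpha_1}{Rn}-\Big(1-\frac1R\Big)\sigma_b^2 .
\end{aligned}
$$
Together with (4.7), (4.8) and $\kappa\le R$, this proves (4.6). ∎

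**Proof of Theorem 2 (ii):** The expected take need not be an integer, so we use the freedom in $\kappa$. Write $n=k+\varphi$ with $k$ an integer and $0\le\varphi<1$. Choose
$$\kappa=n\Big(\frac{1-\varphi}{k}+\frac{\varphi}{k+1}\Big)=1+\frac{\varphi(1-\varphi)}{k(k+1)}\le\frac98 .$$
We also have $n(\kappa-1)\le1/5$. Indeed, for $k=1$ this quantity is $\varphi(1-\varphi^2)/2<0.2$, and for $k\ge2$ it is at most $1/(4k)$.

We claim that $R(n,\kappa)\le r$. If $x\ge2/5$, then $n(e^{x/n}-1)\ge x(1+x/(2n))\ge\kappa x$, so the expression in (4.5) is at most $r$. If $x<2/5$, the inequality $1-e^{-x}\le x/(1+x/2)$ bounds it by $(x+9/8)/(1+x/2)<1.28<r$.

Therefore (4.6) gives
$$r\,(c+n)\operatorname{Var}T\ \ge\ (c+k+\varphi)\Big\{\sigma_b^2+\sigma_w^2\Big(\frac{1-\varphi}{k}+\frac{\varphi}{k+1}\Big)\Big\}.$$
The right side is concave in $\varphi$, so it is at least the smaller of its values at $0$ and $1$. These are at least $\Lambda^F$. (If $k=M$, then $\varphi=0$.) Taking the infimum over strategies gives $r\Lambda\ge\Lambda^F$. ∎

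**Proof of Theorem 2 (iii):** Fix an integer $k$ and $p\in(0,1)$, and put $c=k^2p/(1-p)$. Let $\Pi$ put mass $\epsilon$ on $p$ and the rest on $0$.

Observe a simple random sample of $k$ SSUs. If it contains no success, report $T=0$. Otherwise complete the census and report $T=\bar y/\pi(\omega)$. Here $\bar y$ is the PSU mean, and $\pi(\omega)\ge1-(1-\bar y)^k$ is the probability that the initial sample contains a success. This is a strategy, with $n\le k+\epsilon M$ and
$$ET^2\le\epsilon\,E_p\frac{\bar y^2}{1-(1-\bar y)^k}.$$
The integrand, taken to be $0$ at $\bar y=0$, is bounded and continuous.

By the choice of $c$, we have $\Lambda^F/\epsilon\to(c+k)\{p^2+p(1-p)/k\}$ as $\epsilon\to0$. Letting $\epsilon\to0$ and then $M\to\infty$ gives
$$\liminf\frac{\Lambda^F}{\Lambda}\ \ge\ \Big(1+\frac{1-p}{kp}\Big)\big(1-(1-p)^k\big).$$
The substitution $p=1-e^{-x/k}$ shows that the supremum of the right side over $p$ is $r_k$. Let $k\to\infty$. ∎

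**Proof of Theorem 2 (iv):** We simulate cluster sampling from i.i.d. Bernoulli$(x)$ draws, with $x$ unknown, using one draw per response. By Lemma 2, $\Pi$ is a mixture of laws with mean $\mu$ supported on points $p_0\le\mu\le p_1$. For each new PSU, choose $(p_0,p_1)$ from this mixture.

When a response in that PSU is requested, take a new draw $X$. *Mark* it with probability $1-p_0/\mu$ if $X=1$, and with probability $1-(1-p_1)/(1-\mu)$ if $X=0$. If it is unmarked, return $X$. If it is marked, return the value $X^*$ of the first marked draw in this PSU.

The values of the marked draws are i.i.d. They are independent of the positions of the marks and of the unmarked values. So, given $(p_0,p_1,X^*)$, the returned responses are i.i.d. Bernoulli with parameter
$$xp_0/\mu+X^*P_x(\text{mark}).$$
The first response equals the first draw, so the simulated population has proportion $x$. When $x=\mu$, we have $P_x(\text{mark})=p_1-p_0$. The parameter is then $p_0$ or $p_1$ and has mean $\mu$, so the simulated population is exactly the given one.

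A valid procedure run on the simulated populations is therefore valid for the unknown proportions, and has the required law at the given ones. Likewise, a strategy becomes an unbiased estimator of $x$ whose expected sample size at $x=\mu$ is $n$. Lemma 4 gives $\operatorname{Var}T\ge\mu(1-\mu)/n$. ∎

### 4.3 The value of adaptivity for general responses

**Theorem 3.** *Consider the two-stage model, with $\psi$ rescaled to take values in $[0,1]$.*

*(i) For every $M$, we have $\sqrt\Lambda\ge\sigma_b\sqrt c+\bar\sigma$. Conversely, for every $c$ and $\Pi$,*
$$\limsup_{M\to\infty}\sqrt\Lambda\ \le\ \sigma_b\sqrt c+\bar\sigma+3\sqrt{\sigma_b}.$$

*(ii) For every $c$ and $M$, the supremum of $\Lambda^F/\Lambda$ over $\Pi$ with $\Lambda>0$ equals $(c+M)/(c+1)$, both for the mean of a response with three possible values and for the Gini index of incomes in $[1,2]$.*

**Proof of Theorem 3 (i):** By Lemma 4 and Cauchy–Schwarz, a strategy with expected take $n$ has
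$$\operatorname{Var}T\ge\sigma_b^2+E_\Pi\frac{\sigma_P^2}{E_P\tau}\ge\sigma_b^2+\frac{\bar\sigma^2}{n}.$$
Multiplying by $c+n$ and minimizing over $n$ gives the lower bound.

For the upper bound we use a two-stage rule, in the manner of Stein (1945), inside each PSU. Observe $2j$ SSUs and put
$$D_l=\tfrac12\big(\psi(y_{2l})-\psi(y_{2l-1})\big)^2,\qquad \hat s^2=\frac{1+D_1+\dots+D_j}{j}.$$
Then observe a simple random sample of $\lceil t\hat s\rceil$ of the remaining SSUs, where $t>0$ is fixed and $M$ is large. Report the average of the two sample means with weights $2j/M$ and $1-2j/M$. This is design unbiased.

Given $P$, the $D_l$ are i.i.d. in $[0,1]$ with mean $\sigma_P^2$. Hence $E_P\hat s\le\sigma_P+j^{-1/2}$. Introducing one more copy $D_{j+1}$, and reading $0/0$ as $0$, exchangeability gives
$$E_P\frac{\sigma_P^2}{\hat s^2}\le j\,E_P\frac{D_{j+1}}{D_1+\dots+D_{j+1}}\le1 .$$
So $E_P(\sigma_P^2/\hat s)\le\sigma_P$. The two sample means are uncorrelated given $P$, and therefore $\operatorname{Var}_PT\le2j/M^2+\sigma_P/t$. It follows that
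$$\limsup_{M\to\infty}\Lambda\le\Big(\sigma_b^2+\frac{\bar\sigma}t\Big)\big(c+2j+1+t(\bar\sigma+j^{-1/2})\big).$$
Taking the infimum over $t$ gives
$$\limsup_{M\to\infty}\sqrt\Lambda\le\sigma_b\sqrt c+\bar\sigma+\sigma_b\sqrt{3j}+\frac1{2\sqrt j}.$$
If $\sigma_b>0$, take $j=\lceil1/(2\sigma_b)\rceil$, which is at most $1/\sigma_b$ because $\sigma_b\le1/2$. If $\sigma_b=0$, let $j\to\infty$. ∎

**Proof of Theorem 3 (ii):** Every strategy has $\operatorname{Var}T\ge\operatorname{Var}f$ and cost at least $c+1$, while $\Lambda^F\le(c+M)\operatorname{Var}f$. This proves the upper bound.

For the lower bound, suppose that with probability $1-\epsilon$ all responses in a PSU equal $y_0$. Otherwise let them be i.i.d. from a law $P$ with $P\{y_0\}=0$. Let the rule $d$ stop if the first response is $y_0$, and take a census otherwise. Then $f$ is almost surely $\mathcal F_d$-measurable, so (2.1) and Cauchy–Schwarz give
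$$\Lambda\le C_d\operatorname{Var}f\le(c+1+\epsilon M)\Big(\sigma_b^2+\frac{\sigma_w^2}{M}\Big).\tag{4.11}$$
Also $\Lambda^F\ge(c+M)\sigma_w^2/M$. It therefore suffices to arrange that $\epsilon\to0$ and
$$\frac{\sigma_b^2}{\sigma_w^2}=(1-\epsilon)\frac{(\mu_P-\psi(y_0))^2}{\sigma_P^2}\to0 .$$

For a response with three values, let $y_0$ be the middle value and let $P$ be the law on the other two with mean $y_0$. Then $\sigma_b=0$.

For the Gini index, let $y_0=1$, and let $P$ put mass $p$ on $2$ and $1-p$ on $1+p$. As $\epsilon\to0$, we have $\theta\to\mathbf 1_{[0,1)}$, and at this limit $\nabla g$ equals $1$ on $[1,2]$. So $\psi(y)-\psi(1)\to y-1$, before rescaling. The ratio above then tends to $p(2-p)^2/(1-p)^3$. Let $p\to0$. ∎

**Remark 1.** In the three-valued example, (4.11) gives $\Lambda\le(c+1+\epsilon M)\sigma^2/M$, where $\sigma^2$ is the population variance. Simple random sampling at unit cost has constant $\sigma^2$. So adaptive cluster sampling can beat simple random sampling by any factor, in contrast with Theorem 2 (iv).

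## 5 Application

Consider the selection of the population with the lowest prevalence or poverty rate. Suppose that each stratum of $Q^0$ follows the two-stage model, with fixed-take constant $\Lambda^F_{is}$. Neyman allocation with the best fixed takes has constant $\Lambda_i^F=\big(\sum_sa_{is}(\Lambda^F_{is})^{1/2}\big)^2$.

**Corollary 1.** *In this setting, under the conditions of Theorem 1, there is a family of valid procedures that use one fixed take in each stratum after the pilot and have $\overline{\mathcal C}(Q^0)\le w(\Lambda^F)$. Every family of valid procedures has $\underline{\mathcal C}(Q^0)\ge w(\Lambda^F)/r$.*

**Proof of Corollary 1:** For the first claim, run the algorithm with the $M$ fixed-take strategies in place of the templates. The proofs of Theorem 1 (i) and (ii) apply unchanged. For the second, Theorem 2 (ii) in each stratum gives $\Lambda_i\ge\Lambda_i^F/r$. Apply Theorem 1 (iii), together with the monotonicity and homogeneity of $w$. ∎

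Since $1-1/r<0.23$, adaptive subsampling saves less than 23% of the first-order cost in such a survey, however rare or clustered the trait is.

We can also compare with the online algorithm of Shivam, Chattopadhyay and Hazra (2026). To first order it draws $h^2\xi_i^2/\delta^{*2}$ PSUs from population $i$, where $\xi_i^2$ is the asymptotic variance of their estimator and $h$ is Bechhofer's constant. Let $\Lambda_i^S$ be $\xi_i^2$ times the mean cost of a PSU in their design, so that $\Lambda_i^S\ge\Lambda_i$. For $K=2$, $\delta=0.05$ and equal constants in the two populations, their cost is $10.82\,\Lambda_1^S/\delta^{*2}$. By Theorem 1, the least possible cost is $5.30\,\Lambda_1/\delta^{*2}$. For the Gini index, Theorem 3 shows that the further factor $\Lambda_1^S/\Lambda_1$ can be arbitrarily large.

## 6 Concluding Remarks

To first order, multistage selection separates into a design problem within each stratum and a normal-theory selection problem between populations. For proportions, the classical fixed take solves the design problem to within the sharp factor $1.2984\ldots$. For other responses, the gain from adaptivity comes from differences in variability between PSUs, and it has no universal bound.

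The results have four limitations. First, we assume bounded moment functions. Some restriction on the tails is necessary for a finite-sample guarantee (Bahadur and Savage, 1956). Second, we evaluate $w$ in closed form only for $K=2$. Third, the algorithm proves attainability and is not designed for efficient computation. Fourth, Theorems 2 and 3 assume conditionally i.i.d. responses within a PSU, while Theorem 1 allows arbitrary dependence.

## 7 Appendix

### 7.1 Assumptions for the Methodology

**AN1.** The space $\mathcal X$ is standard Borel, and $M$ and the $S_i$ are finite. The costs $c_{is}(A)$ are known, finite and nondecreasing in $A$, and are at least $c_{\min}>0$.

**AN2.** Each $\mathbf m_{is}$ is a bounded measurable map from $\mathcal X^M$ to a separable Hilbert space.

**AN3.** The function $g$ is differentiable near the convex set of possible values of each $\theta_i$. Its gradient is bounded and Lipschitz on that set.

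### 7.2 Proof of Lemmas

**Lemma 1.** *Formula (2.1) holds. There is a countable list of templates, independent of $Q$ and $f$ and beginning with the census, over which the infimum defining $\lambda(Q,f)$ is unchanged. For each template, the report is a Lipschitz function of $f$ in the supremum norm.*

*Proof.* For a strategy with random rule $D$, and $h$ with mean zero,
$$\operatorname{Cov}(f,h)=E\big[(T-Ef)\,E(h\mid\mathcal F_D)\big]\le\big\{\operatorname{Var}T\cdot\gamma(h)\cdot E(\text{cost})\big\}^{1/2}.$$
So $\lambda(Q,f)$ is at least the supremum in (2.1).

On the mean-zero subspace of $L^2(Q)$, define
$$N(u)=\inf\Big\{\sum_j\sqrt{C_{d_j}}\,\|u_j\|_2:\ u=\sum_ju_j\Big\},$$
where the sums are finite and each $u_j$ is centred and $\mathcal F_{d_j}$-measurable. The triangle inequality and the census show that $N$ is a norm equivalent to $\|\cdot\|_2$. Its dual norm is $\sup_d\|E(h\mid\mathcal F_d)\|_2/\sqrt{C_d}=\sqrt{\gamma(h)}$. By the Hahn–Banach theorem and the density of bounded functions, the supremum in (2.1) equals $N(f-Ef)$.

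Fix increasing finite partitions of $\mathcal X$ that generate its $\sigma$-field. Call a rule, or a rational-valued function, *simple* if it depends on the responses only through their cells in one of these partitions. A template consists of simple rules $d_1,\dots,d_J$, simple $\mathcal F_{d_j}$-measurable functions $\phi_j$, a rational $b$, and positive rational probabilities $\pi_0,\dots,\pi_J$.

With probability $\pi_j$, $j\ge1$, the template applies $d_j$ and reports $b+\phi_j/\pi_j$. With probability $\pi_0$ it takes a census and reports $b+(f-b-\sum_j\phi_j)/\pi_0$. This is a strategy for $f$, it is Lipschitz in $f$, and $J=0$ gives the census. There are countably many templates, and
$$\operatorname{Var}T\le\sum_{j\ge1}\frac{\|\phi_j\|_2^2}{\pi_j}+\frac{\|f-b-\sum_j\phi_j\|_2^2}{\pi_0}.\tag{A.1}$$

Take any decomposition $f-Ef=\sum_ju_j$ as above, with nonzero terms. (If $f$ is almost surely constant, the census suffices.) A rule is specified by finitely many finite-valued measurable decisions, so it agrees with a simple rule outside a set of arbitrarily small probability. On $\{A_{d_j}=A\}$, the function $u_j$ depends only on the responses in $A$, and can be approximated in $L^2$ by a simple function of them. Approximating first the functions and then the rules, we can make $\phi_j$ arbitrarily close to $u_j$ and the expected costs arbitrarily close to $C_{d_j}$.

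Fix $\pi_0$, let $b\to Ef$, and let the other $\pi_j$ approach values proportional to $\|u_j\|_2/\sqrt{C_{d_j}}$. As the approximations improve, the last term of (A.1) vanishes. Now let $\pi_0\to0$. The product of the bound (A.1) and the expected cost tends to $(\sum_j\sqrt{C_{d_j}}\|u_j\|_2)^2$. So the infimum over templates is at most $N(f-Ef)^2$. ∎

**Lemma 2.** *Let $\xi$ be a bounded measurable function with mean $\bar\xi$ under a probability law $\nu$. Then $\nu$ is a mixture of point masses on $\{\xi=\bar\xi\}$ and of laws on two points $y,y'$ with $\xi(y)<\bar\xi<\xi(y')$, each giving $\xi$ mean $\bar\xi$.*

*Proof.* This is the decomposition used in Skorokhod's embedding. Keep the restriction of $\nu$ to $\{\xi=\bar\xi\}$ as point masses. Give the pair $(y,y')$ the mixing weight
$$\frac{\xi(y')-\xi(y)}{E_\nu(\xi-\bar\xi)_+}\,\nu(dy)\,\nu(dy'),$$
and within the pair give $y$ probability $(\xi(y')-\bar\xi)/(\xi(y')-\xi(y))$. Since $E_\nu(\xi-\bar\xi)_+=E_\nu(\bar\xi-\xi)_+$, integrating recovers $\nu$. ∎

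**Lemma 3.** *Fix cost rates $\Lambda\in(0,\infty)^K$ and $0<U<\infty$. Suppose that for all $\epsilon>0$ and $\rho<\infty$, some Brownian procedure has error at most $\delta+\epsilon$ and expected cost at most $U$ on $Z\cap[-\rho,\rho]^K$. Then for every $\eta>0$, there is a Brownian procedure with bounded observation times whose worst-case error on $Z$ is less than $\delta$ and whose worst-case expected cost on $Z$ is at most $U+\eta$.*

*Proof.* Fix a small $\epsilon$ and put $H=U/\epsilon$. Observe each process for time $\epsilon$. Let $\hat v_i=B_i(\epsilon)/\epsilon$ and $\hat v=\min_i\hat v_i$. Choose $a$ so that the event $\max_i|\hat v_i-v_i|\le a$ fails with probability at most $\epsilon/(1+H)$.

If $\hat v_i\le\hat v+2a$, subtract the drift $\hat v$ from the future increments of $B_i$. Otherwise replace $B_i$ by a simulated Brownian motion with drift $3a+1$. On the event above, the extreme index is not replaced, and the retained drifts lie in $[-a,3a]$. So the new drift vector lies in $Z\cap[-\rho,\rho]^K$ with $\rho=3a+1$, and has the same extreme index.

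Run the assumed procedure on the new processes, stopping it if its cost reaches $H$. By Markov's inequality, the total error is at most $\delta+3\epsilon$. The expected cost is at most $U+\epsilon(1+\sum_i\Lambda_i)$.

Finally, with probability $8\epsilon/\delta$, use instead a fixed-time procedure with error at most $\delta/2$ on $Z$. The error becomes at most $\delta-\epsilon$, and the expected cost increases by $O(\epsilon)$. ∎

**Lemma 4.** *Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$, and let $\tau\in\{1,\dots,M\}$ be a randomized stopping time. Let $\psi$ be bounded, and let $T$ be a bounded, possibly randomized, statistic of $Y_1,\dots,Y_\tau$ with $E_PT=E_P\psi$ for every $P$. For bounded $\phi$ with $E_P\phi=0$, put $S_\phi=\sum_{j\le\tau}\phi(Y_j)$. Then*
$$E_PS_\phi=0,\qquad\operatorname{Cov}_P(S_\phi,S_{\phi'})=E_P\tau\cdot\operatorname{Cov}_P(\phi,\phi'),\qquad\operatorname{Cov}_P(T,S_\phi)=\operatorname{Cov}_P(\psi,\phi).$$
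*In particular, $\operatorname{Var}_PT\ge\operatorname{Var}_P\psi/E_P\tau$ (Wolfowitz, 1947).*

*Proof.* The first two identities are Wald's. For small $\epsilon$, unbiasedness under the law $(1+\epsilon\phi)\,dP$ reads
$$E_P\Big[T\prod_{j\le\tau}(1+\epsilon\phi(Y_j))\Big]=E_P\psi+\epsilon E_P(\psi\phi).$$
Comparing coefficients of $\epsilon$ gives the third identity. The last claim follows from Cauchy–Schwarz with $\phi=\psi-E_P\psi$. ∎
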